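# The Smallest Model-Free Reductions for Stochastic ω-Regular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free reinforcement learning handles an ω-regular objective by running a finite gadget, a *tracker*, next to an unknown arena. The tracker reads the labels of the play and may end it in an accepting or a rejecting sink. Both players see its state. Hahn et al. (CONCUR 2020) build a tracker for finite turn-based stochastic games from a deterministic parity automaton. We determine the least possible number of states for every nontrivial ω-regular objective. It is the number of leaves with a nontrivial residual in a minimal layered automaton, and it can be computed in polynomial time from a deterministic parity automaton. Every smaller tracker misses the value by at least 1/4 on one of two fixed one-player graphs, whatever probabilities it uses and whatever choices it offers the players. For example, the general Rabin condition with $k$ pairs needs exactly $k!$ states. On Markov decision processes with a maximizing player, the same number is optimal for prefix-independent co-Büchi objectives. For Büchi objectives it is not: there, two states suffice for a family of objectives whose nondeterministic automata are arbitrarily large.

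**Keywords and phrases** Reinforcement learning, Stochastic games, State complexity, Layered automata

## 1 Introduction

Reinforcement learning optimizes scalar rewards in an environment whose transition probabilities are unknown. To apply it to an ω-regular objective, one runs a finite gadget alongside the environment. The gadget reads the labels of the play and issues rewards, typically by moving to a sink with small probability. It never consults the transition structure, so the reduction is model-free. A tabular learner keeps values for every pair of an environment state and a gadget state, so the size of the gadget multiplies its memory.

Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [11] gave such a reduction for turn-based stochastic games. They express the objective as a deterministic parity automaton (DPA) and let priority $i$ out of $k$ trigger a sink with probability $\varepsilon^{k-i}$. For Markov decision processes (MDPs) they also give a *priority tracker*, which replaces the guesses of a limit-deterministic automaton [9, 10] by coin tosses. They show that an adversary can defeat this particular gadget. This leaves open whether some other use of coins, powers of $\varepsilon$, or moves of the players could make the reduction for games smaller. We call any such gadget a tracker, and we determine how many states it needs.

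There are reasons to expect savings. Randomization reduces the memory of winning strategies in Muller games [14]. Moreover, a tracker can store information in the *probability* of being in a state, which an ordinary automaton cannot do.

Later work on the reduction bounds its sink probabilities [2] or introduces them lazily [3], but still starts from a parity condition. On the negative side, Rabin conditions admit no memoryless reward translation [12]. Exact size bounds are known for automata. The smallest deterministic or history-deterministic parity automaton for a Muller condition has one state per leaf of its Zielonka tree [4, 16], and history-deterministic co-Büchi automata can be minimized [1].

Casares, Löding, and Walukiewicz [5] unify these two constructions in their *layered automata*, which can be exponentially smaller than DPAs [5, 15]. They conjecture minimality among alternating history-deterministic automata. Trackers are a more liberal model, since they have chance moves and need only be approximately correct.

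In Section 3 we show that, for trackers that read only labels and whose state is visible, the layered automaton gives the exact answer on games. The upper bound combines [11] with the random resolution of choices from [5, 13]. Our main contribution is the lower bound. Like the arguments in [4, 8], it descends a tree and assigns disjoint sets of states to siblings. Here the transition graph of the tracker may be complete, so we obtain these sets by comparing value vectors.

In Section 4 we turn to MDPs. The lower bound persists for prefix-independent co-Büchi objectives. For Büchi objectives, powers of $\varepsilon$ can replace arbitrarily many states, so lower bounds for automata do not transfer to trackers in general.

## 2 Preliminaries

The *residuals* of $L\subseteq\Sigma^\omega$ are the languages $u^{-1}L=\{w: uw\in L\}$. A language is *trivial* if it is $\emptyset$ or $\Sigma^\omega$, and *prefix-independent* if it is its only residual. Throughout, $L$ is a nontrivial ω-regular language. Vectors are compared, maximized, and minimized coordinatewise.

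### 2.1 Stochastic Games and Trackers

An *arena* $\mathcal G$ has finitely many states, each owned by Max or Min. Each state $s$ has a finite nonempty set of actions. An action $\alpha$ has a label $\lambda(s,\alpha)\in\Sigma$ and a distribution $T(s,\alpha)$ over successors. The labels along a play form its *trace*. Strategies may use memory and randomization. We write $\mathrm{Val}_L(\mathcal G,s)$ for the value of the game in which Max maximizes, and Min minimizes, the probability that the trace is in $L$.

In a *Max-MDP* only Max has choices. For a player $\pi$, a *$\pi$-graph* is an arena without randomness in which only $\pi$ has choices. A transition labeled by a nonempty word abbreviates a path, with any random branching on its last step.

A *stochastic parity game* has labels in $\{0,\dots,k-1\}$, and Max wins if the highest recurring label is odd. Both players have optimal positional strategies [6].

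**► Theorem 1** ([11, Lemma 3 and Theorem 4]). *Modify a stochastic parity game so that, with probability $\varepsilon^{k-i}$, an action labeled $i$ leads to a sink, which is accepting if and only if $i$ is odd. As $\varepsilon\downarrow0$, the values for reaching the accepting sink converge to the parity values. For small enough $\varepsilon$, optimal positional strategies of the modified game are optimal in the parity game.*

**► Definition 2** (Tracker). *A tracker $\mathcal T$ has a finite set $Q$ of states, an initial state $q_0\in Q$, and two sinks $\top,\bot\notin Q$. For each $q\in Q$ and $a\in\Sigma$ it has a finite game tree $\Delta(q,a)$. The inner nodes of this tree belong to Max, Min, or chance, and its outcomes lie in $Q\cup\{\top,\bot\}$. The tracker is choice-free if all inner nodes belong to chance.*

The product $\mathcal G\otimes\mathcal T$ is a perfect-information game in which Max wants to reach $\top$. In a round from $(s,q)$, the owner of $s$ picks an action $\alpha$, and the tree $\Delta(q,\lambda(s,\alpha))$ is played. Unless its outcome is a sink, a successor of $s$ is then drawn.

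A family $(\mathcal T^\varepsilon)$ with a common state set is *correct for $L$* on a class of arenas if, for every arena $\mathcal G$ in the class and every state $s$,
$$\lim_{\varepsilon\downarrow0}\mathrm{Val}(\mathcal G\otimes\mathcal T^\varepsilon,(s,q_0))=\mathrm{Val}_L(\mathcal G,s).$$
The dependence on $\varepsilon$ is arbitrary. The reductions in [9, 10, 11] all have this form.

For $x\in\mathbb R^Q$, let $(F_ax)(q)$ be the value of $\Delta(q,a)$ with payoff $x$ on $Q$, $1$ on $\top$, and $0$ on $\bot$. Put $F_{a_1\cdots a_n}=F_{a_1}\circ\dots\circ F_{a_n}$. These maps are monotone and nonexpansive in the maximum norm.

Let $\mathcal T_\gamma$ precede each tree by a move to $\bot$ of probability $1-\gamma$. Its maps are contractions. The value of $\mathcal G\otimes\mathcal T_\gamma$ is at most that of $\mathcal G\otimes\mathcal T$, and at least $\gamma^t$ times the $t$-round value of $\mathcal G\otimes\mathcal T$. It therefore converges to the value of $\mathcal G\otimes\mathcal T$ as $\gamma\uparrow1$. Thus, *to prove a non-strict inequality between values, we may assume that the $F_a$ are contractions.*

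In that case the value vectors $v_s\in\mathbb R^Q$ are the unique solution of
$$v_s=\operatorname{opt}_\alpha F_{\lambda(s,\alpha)}\Big(\sum_{s'}T(s,\alpha)(s')\,v_{s'}\Big),\tag{1}$$
where opt is max or min according to the owner of $s$. If $\Phi$ is a monotone contraction with fixed point $h$, then iterating $\Phi$ shows that
$$z\le\Phi(z)\ \Rightarrow\ z\le h,\qquad z\ge\Phi(z)\ \Rightarrow\ z\ge h.\tag{2}$$

### 2.2 Layered Automata

This model and its normal form are due to [5]. We phrase acceptance through safe languages and include a proof of the form that we need.

A *layered automaton* is a finite forest with an initial root $r_0$ and a partial deterministic transition function $\delta$ on its nodes. Roots have level 1, and $\delta$ preserves levels. On roots, $\delta$ is total, and every root is reachable from $r_0$. If $c$ is a child of $p$ and $\delta(c,a)$ is defined, then $\delta(p,a)$ is defined and is the parent of $\delta(c,a)$.

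A node is *accepting* if its level is even, and *rejecting* otherwise. Every node counts as its own ancestor and descendant. *Siblings* are children of the same node. A *component* is a strongly connected component of $\delta$.

Let $\mathrm{Safe}(p)$ be the set of finite words $u$ for which $\delta(p,u)$ is defined. All other finite words *kill* $p$. A word $u$ is a *loop at $p$* if $\delta(p,u)=p$. It is then a loop at every ancestor of $p$.

An infinite word is *safe from $p$* if all its prefixes are in $\mathrm{Safe}(p)$. The node $p$ *decides* $w$ if $w$ is safe from $p$ and there is no factorization $w=uw'$ with $w'$ safe from a child of $\delta(p,u)$.

The automaton *represents* $L$ if two conditions hold:

- All words leading from $r_0$ to a root $r$ have the same residual $L_r$.
- If a descendant $p$ of $r$ decides $w$, then $w\in L_r$ if and only if $p$ is accepting.

**► Definition 3.** *Such an automaton is reduced if the following hold.*

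- **(R1)** *Distinct roots have distinct residuals, and distinct siblings have distinct safe languages.*
- **(R2)** *Every non-root has a transition, and each of its transitions lies on a cycle.*
- **(R3)** *Siblings $c,c'$ with $\mathrm{Safe}(c)\subseteq\mathrm{Safe}(c')$ lie in the same component.*
- **(R4)** *If $c$ is a child of a non-root $p$, then $\mathrm{Safe}(c)\subsetneq\mathrm{Safe}(p)$.*

**► Lemma 4** (after [5]). *A reduced automaton representing $L$ can be computed in polynomial time from a DPA for $L$. If $L$ has a deterministic co-Büchi automaton, two levels suffice.*

**Proof.** Remove the unreachable states of the DPA. Put its priorities on transitions and number them $1,\dots,d$ so that a run accepts when its least recurring priority is even. In the co-Büchi case, $d=2$. Take nodes $(q,j)$ for $1\le j\le d$, where $(q,j+1)$ is the child of $(q,j)$. Give level $j$ the transitions of priority at least $j$. If $(q,j)$ decides $w$, then $j$ is the least recurring priority of the run on $w$ from $q$. So this automaton represents $L$.

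Repair violations by the following steps, using the last two only when (R2) holds. Each step lowers the number of nodes plus transitions and adds no level. Violations are found in polynomial time by graph search and by comparing deterministic automata.

*(R1).* On one level, merge the nodes with the same parent and safe language, or, on level 1, with the same residual. Unite their children. This equivalence is compatible with $\delta$. A merged node decides a word only if its members did, and other nodes decide the same words as before.

*(R2).* Delete the transitions of non-roots that lie on no cycle, and then the non-roots without transitions. Cycles project to cycles, so the result is layered. Every infinite run eventually uses only transitions on cycles, so no node decides a new word.

*(R3).* Delete the component of $c$ with all its descendants. Each node $\delta(c,u)$ of this component has the surviving sibling $\delta(c',u)$, whose safe language is at least as large. So the remaining nodes decide the same words.

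*(R4).* Suppose $\mathrm{Safe}(c)=\mathrm{Safe}(p)$, and let $C$ and $P$ be the components of $c$ and $p$. Each node $\delta(p,u)$ of $P$ has the child $\delta(c,u)\in C$ with the same safe language. Attach every child of a node of $C$, with its subtree, to its former great-grandparent. Then delete $P$ and its remaining descendants. By (R2), no transition joins a deleted node to a retained one. Moved nodes keep the parity of their level and decide the same words.

Only a node $g$ on the level of the parent of $p$ can now decide a new word $w$. In that case $w=uw'$, where $w'$ was safe from a child of $\delta(g,u)$ in $P$, and hence from a grandchild $c_1\in C$. The children of nodes on the run from $c_1$ have become children of nodes on the run from $g$. Since $g$ now decides $w$, the node $c_1$ decided $w'$. The levels of $c_1$ and $g$ have the same parity, so $g$ gives the right answer. ◀

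Fix a reduced automaton representing $L$. Let $N(p)$ be the number of leaves that descend from $p$, and put
$$N(L)=\sum_{r\text{ root},\ L_r\text{ nontrivial}}N(r).$$
Theorem 5 shows that this number does not depend on the reduced automaton chosen.

## 3 From ω-Regular Games to Stochastic Reachability Games

### 3.1 State Complexity Theorem

**► Theorem 5.** *Let $L$ be a nontrivial ω-regular language. The least number of states of a tracker family that is correct for $L$ on all arenas is $N(L)$. More precisely:*

1. *A choice-free family with $N(L)$ states is correct on all arenas. For each arena and small enough $\varepsilon$, optimal positional strategies in the product yield optimal strategies for $L$.*
2. *There are a Max-graph $\mathcal G^{\mathrm{Max}}$ and a Min-graph $\mathcal G^{\mathrm{Min}}$, each with an initial state, such that no trace of the first and every trace of the second is in $L$. Every tracker $\mathcal T$ with fewer than $N(L)$ states, started in any state, satisfies*
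$$\mathrm{Val}(\mathcal G^{\mathrm{Min}}\otimes\mathcal T)\le\mathrm{Val}(\mathcal G^{\mathrm{Max}}\otimes\mathcal T)+\tfrac12.$$
*If $L$ is prefix-independent, the term $\frac12$ can be dropped. The graphs can be chosen of size polynomial in a given DPA for $L$.*

A smaller tracker therefore has error at least $1/4$ on one of the two graphs, and at least $1/2$ in the prefix-independent case. This holds even if the tracker was designed for these two graphs alone. We prove the first part in Section 3.2 and the second in Sections 3.3 and 3.4.

A *Muller objective* depends only on the set of recurring letters. Its *Zielonka tree* [16] has a root labeled $\Sigma$. The children of a node labeled $X$ are labeled by the maximal nonempty subsets of $X$ whose acceptance status differs from that of $X$.

The *Rabin objective with $k$ pairs* has alphabet $\{\text{green},\text{red},\text{blank}\}^k$. It asks that some coordinate be green infinitely often and red only finitely often.

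**► Corollary 6.** *For a nontrivial Muller objective, the least number of states on games is the number of leaves of its Zielonka tree. For the Rabin objective with $k\ge1$ pairs, it is $k!$.*

**Proof.** Give each node of the tree a self-loop for each letter of its label. If $\Sigma$ is accepting, add a new root labeled $\Sigma$. If a node decides a word, the recurring letters lie in its label and in the label of no child. So this automaton represents the objective. It is reduced because labels are nonempty, sibling labels are incomparable, and labels shrink strictly in the original tree.

In the Rabin tree the root has $k$ children, the $i$-th forbidding red in coordinate $i$. Each has one child, which also forbids green there and is the root of the tree for $k-1$ pairs. ◀

### 3.2 Tracking a Random Leaf

Let $\mathcal P$ be the following random process on leaves, started at a leaf that descends from $r_0$. When it reads $a$ in a leaf $\ell$, it finds the deepest ancestor $p$ of $\ell$ for which $\delta(p,a)$ is defined. It outputs the level of $p$ and moves to a uniformly random leaf that descends from $\delta(p,a)$.

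For a fixed input word, the next lemma is the 0-1 property of [5]. We need it for players who watch the leaf, a setting studied for co-Büchi automata in [13].

**► Lemma 7.** *Suppose that each letter is chosen with knowledge of the history of $\mathcal P$. Almost surely, the resulting word is in $L$ if and only if the least recurring output is even.*

**Proof.** Let $j$ be the least recurring output. From some time on, all outputs are at least $j$, and the level-$j$ ancestors $p_t$ of the current leaves form a run. It suffices to show that the first node of this run almost surely decides the rest of the word.

If it does not, then at some time $t_1$ an infinite run $(c_t)$ starts from a child of $p_{t_1}$. There are countably many choices of $j$, $t_1$, and this child, so fix one. Then $c_{t+1}$ is determined before the leaf at time $t+1$ is drawn.

At each later step with output $j$, the new leaf descends from $c_{t+1}$ with conditional probability at least one over the number of leaves. Almost surely, if there are infinitely many such steps, this happens at one of them. From then on the leaf always descends from $c_t$, and all outputs exceed $j$. This contradicts the choice of $j$. ◀

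**Proof of Theorem 5, part 1.** Once $\mathcal P$ enters a tree with residual $\Sigma^\omega$ or $\emptyset$, let it stay in place and output 2 or 1, respectively. Lemma 7 remains true.

Choose an odd $k\ge3$ that bounds the levels, and give output $j$ the priority $k-j$. The product of an arena $\mathcal G$ with $\mathcal P$ is then a stochastic parity game. Either player can use an optimal strategy of this product in $\mathcal G$ by simulating $\mathcal P$ privately. By Lemma 7, the strategy guarantees the same probability for $L$. So the two games have the same value, and optimal strategies transfer.

Now apply Theorem 1. On output $j$, the resulting tracker stops with probability $\varepsilon^j$, in $\top$ for even $j$ and in $\bot$ for odd $j$. Otherwise it follows $\mathcal P$. A leaf with a trivial residual leads to the corresponding sink almost surely, so we identify it with that sink. This leaves $N(L)$ states. ◀

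### 3.3 Two Test Graphs

The edges of our graphs carry a variant of the central sequences of [5].

**► Lemma 8.** *Let $b$ and $c$ be children of $p$, possibly equal. There is a nonempty loop $w(c,b)$ at $c$, of length polynomial in the number of nodes, such that:*

1. *every child of $p$ is killed or sent to $c$;*
2. *every child of $c$ is killed;*
3. *$b$ is killed if $\mathrm{Safe}(c)\not\subseteq\mathrm{Safe}(b)$.*

**Proof.** Let $K$ be the number of nodes. Suppose that $d$ is a non-root and $\mathrm{Safe}(d)\not\subseteq\mathrm{Safe}(e)$. Take a shortest word in the difference and append a shortest path back to $d$, which exists by (R2). This gives a loop at $d$ of length at most $K^2+K$ that kills $e$.

Let $y$ be such a loop at $c$ killing $b$ if the premise of (3) holds. Otherwise let $y$ be a shortest nonempty loop at $c$.

Next choose $c^*$ in the component of $c$ with an inclusion-maximal safe language. Every other sibling $e$ of $c^*$ satisfies $\mathrm{Safe}(c^*)\not\subseteq\mathrm{Safe}(e)$. Otherwise (R3) would put $e$ in the same component, and maximality would contradict (R1).

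Start runs from all children of $p$ and read a shortest word from $c$ to $c^*$. The surviving runs are at children of the parent of $c^*$, and loops at $c^*$ preserve this. While some run is not at $c^*$, kill it by a loop at $c^*$. This takes at most $K$ loops. Then return to $c$. The resulting loop $z_1$ satisfies (1).

By (R4), the runs from the children of $c$ can likewise be killed one at a time by loops at $c$. This gives a loop $z_2$ satisfying (2).

A loop at $c$ sends surviving children of $p$ to children of $p$, and surviving children of $c$ to children of $c$. Hence $w(c,b)=yz_1z_2$ has all three properties. ◀

Say that accepting nodes *favor* Max and rejecting nodes *favor* Min. For a root $r$ and a player $\pi$, the graph $\mathcal K_r^\pi$ has the descendants of $r$ as its vertices. Let $d$ be a vertex, $p$ an ancestor of $d$, and $b,c$ children of $p$. If $p\ne d$, let $e$ be the child of $p$ from which $d$ descends. There is an edge from $d$ to $c$, with label $w(c,b)$ and *pivot* $p$, in each of these cases:

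- $p=d$;
- $p\ne d$, the node $p$ favors $\pi$, and $c=e$;
- $p\ne d$, the node $p$ does not favor $\pi$, $c\ne e$, and $b=e$.

So the player must keep the same child at a favorable pivot and must change it at an unfavorable one.

**► Example 9.** Let $L$ consist of the eventually constant words over $k\ge2$ letters. The rejecting root has one child per letter, and $w(c,b)$ can be the letter of $c$. In $\mathcal K_r^{\mathrm{Min}}$, Min picks a letter and repeats it. In $\mathcal K_r^{\mathrm{Max}}$, Max may never play the same letter twice in a row.

**► Lemma 10.** *Every infinite path from $r$ in $\mathcal K_r^{\mathrm{Max}}$ has its trace outside $L_r$. Every infinite path from $r$ in $\mathcal K_r^{\mathrm{Min}}$ has its trace in $L_r$.*

**Proof.** All labels are loops at $r$, so we may discard finitely many edges. Let $j$ be the least level of a recurring pivot. Eventually all pivots have level at least $j$. After the next pivot $p$ of level $j$, the path stays among the proper descendants of $p$, and $p$ is a pivot infinitely often. We show that the remaining trace is decided by a node that does not favor the player $\pi$.

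Suppose that $p$ favors $\pi$. Then the path stays among the descendants of one child $c$, and all labels are loops at $c$. Infinitely many of them kill every child of $c$, by Lemma 8(2). So $c$ decides the trace, and $c$ does not favor $\pi$.

Suppose that $p$ does not favor $\pi$. Let $c_1,c_2,\dots$ be the successive targets of edges with pivot $p$. Then $c_{i+1}\ne c_i$, and the edge into $c_{i+1}$ has label $w(c_{i+1},c_i)$. By (R1) and finiteness, $\mathrm{Safe}(c_{i+1})\not\subseteq\mathrm{Safe}(c_i)$ for infinitely many $i$.

Consider a run that starts from a child of a node on the run from $p$, and take such an $i$ for which the edge into $c_i$ comes later. If the run survives this edge, it is at $c_i$, by Lemma 8(1). The labels that follow are loops at $c_i$ until the edge into $c_{i+1}$. That edge kills the run, by Lemma 8(3). So $p$ decides the trace. ◀

For a node $p$, let $\mathcal K_p^\pi$ be the subgraph whose vertices and pivots descend from $p$. For $x\in\mathbb R^Q$, consider its product with the tracker, where $\pi$ may also stop at any vertex. Stopping in tracker state $q$ pays $x(q)$ to Max. Let $V_p^\pi(x)\in\mathbb R^Q$ be the value vector at $p$, defined by (1) with this extra option. The map $V_p^\pi$ is monotone and nonexpansive.

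The following lemma is the core of the lower bound. We prove it in Section 3.4.

**► Lemma 11.** *Let the $F_a$ be arbitrary monotone contractions on $\mathbb R^Q$. If $x(q)<y(q)$ holds for fewer than $N(p)$ states $q$, then $V_p^{\mathrm{Max}}(x)\ge V_p^{\mathrm{Min}}(y)$ in every coordinate.*

**Proof of Theorem 5, part 2.** Choose a finite set $W$ of ultimately periodic words that distinguishes any two different languages among $\emptyset$, $\Sigma^\omega$, and the residuals of $L$. Counterexamples to DPA equivalence give such a set of polynomial size. For each root $r$, choose a shortest word $u_r$ leading from $r_0$ to $r$.

The graph $\mathcal G^\pi$ consists of the graphs $\mathcal K_r^\pi$ with $L_r$ nontrivial. It starts in $r_0$ and has an edge labeled $u_r$ from $r_0$ to each of its other roots $r$. From every vertex of $\mathcal K_r^{\mathrm{Max}}$, Max may also enter a lasso spelling any $t\in W\setminus L_r$. From every vertex of $\mathcal K_r^{\mathrm{Min}}$, Min may enter a lasso spelling any $t\in W\cap L_r$. Both sets are nonempty. Lemma 10 gives the claim about traces, and Lemmas 4 and 8 give the size bound.

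Let $|Q|<N(L)$, and assume that the $F_a$ are contractions. Let $f_t\in[0,1]^Q$ be the value vector of the lasso spelling $t$. Put
$$x_r=\max_{t\in W\setminus L_r}f_t,\qquad y_r=\min_{t\in W\cap L_r}f_t,\qquad Z_r=\{q: x_r(q)+\tfrac12<y_r(q)\}.$$
If $q\in Z_r$, then $W\cap L_r=\{t\in W:f_t(q)>\frac12\}$, which determines $r$. So the sets $Z_r$ are disjoint, and $|Z_r|<N(r)$ for some $r$. For this root, Lemma 11 gives
$$V_r^{\mathrm{Min}}(y_r)\le V_r^{\mathrm{Max}}(x_r+\tfrac12)\le V_r^{\mathrm{Max}}(x_r)+\tfrac12 .$$
Each player can choose to play in the part with root $r$. The value vectors $v^\pi$ at the initial vertices therefore satisfy
$$v^{\mathrm{Min}}\le F_{u_r}V_r^{\mathrm{Min}}(y_r)\le F_{u_r}V_r^{\mathrm{Max}}(x_r)+\tfrac12\le v^{\mathrm{Max}}+\tfrac12 .$$

If $L$ is prefix-independent, there is only one root $r$, and $|Q|<N(r)$. Lemma 11 then applies directly to $x_r$ and $y_r$, and gives $v^{\mathrm{Min}}\le v^{\mathrm{Max}}$. ◀

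The last step uses only monotonicity and contraction. It therefore also covers reductions that preserve optimal strategies without preserving values. Define a *discounted reward machine* like a tracker, but let every outcome of every tree carry a real reward and a discount factor in $[0,1)$. The payoff is the expected discounted sum of rewards.

**► Corollary 12.** *Let $L$ be nontrivial and prefix-independent. There is a game of value 1 such that, for every discounted reward machine with fewer than $N(L)$ states, some reward-optimal strategy of Max violates $L$ on every play.*

**Proof.** Let Max choose between $\mathcal G^{\mathrm{Max}}$ and $\mathcal G^{\mathrm{Min}}$ by two actions with the same label. The second choice wins surely. The maps $F_a$ of the machine are monotone contractions, so $v^{\mathrm{Max}}\ge v^{\mathrm{Min}}$ as above. Thus the first choice is reward-optimal. ◀

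### 3.4 Comparing the Two Graphs

**Proof of Lemma 11.** We use induction on the height of $p$. If $p$ is a leaf, both maps are the identity, and the hypothesis says that $x\ge y$.

Now let $p$ be an accepting node with children. The rejecting case is symmetric: exchange the players, exchange $x$ and $y$, and reverse the order on $\mathbb R$. Below, $b,c,e$ range over the children of $p$. Define the monotone contractions
$$X_c=\max_b F_{w(c,b)}.$$

All descendants of a child $c$ have the same outgoing edges with pivot $p$. In (1), these edges and the option of stopping can be combined into one stopping vector for $\mathcal K_c^\pi$. Call this vector $h_c$ for Max and $g_c$ for Min. By uniqueness of the solution, the values at vertex $c$ are $V_c^{\mathrm{Max}}(h_c)$ and $V_c^{\mathrm{Min}}(g_c)$.

At pivot $p$, Max must keep his child, so
$$h_c=\max\big(x,\ X_cV_c^{\mathrm{Max}}(h_c)\big),\qquad V_p^{\mathrm{Max}}(x)=\max_c h_c.\tag{3}$$
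Min must change hers, so
$$g_c=\min\Big(y,\ \min_{e\ne c}F_{w(e,c)}V_e^{\mathrm{Min}}(g_e)\Big),$$
where an empty minimum is omitted. Put $u_c=X_cV_c^{\mathrm{Min}}(g_c)$. Since $F_{w(e,c)}\le X_e$, and since Min may move from $p$ to any child, we have
$$g_c\le y,\qquad g_c\le u_e\ \text{ for } e\ne c,\qquad V_p^{\mathrm{Min}}(y)\le u_c.\tag{4}$$

Consider the sets
$$Z_c=\{q: x(q)<g_c(q)\ \text{ and }\ u_c(q)<g_c(q)\}.$$
By (4), they are contained in $\{q:x(q)<y(q)\}$. They are also pairwise disjoint: a state $q\in Z_c\cap Z_e$ with $c\ne e$ would satisfy
$$u_c(q)<g_c(q)\le u_e(q)<g_e(q)\le u_c(q).$$
As $N(p)=\sum_cN(c)$, some child $c$ has $|Z_c|<N(c)$.

For this child let $z=\max(x,u_c)$. Then $z(q)<g_c(q)$ holds exactly on $Z_c$. The induction hypothesis gives $V_c^{\mathrm{Max}}(z)\ge V_c^{\mathrm{Min}}(g_c)$. Applying $X_c$, we obtain
$$\max\big(x,\ X_cV_c^{\mathrm{Max}}(z)\big)\ge\max(x,u_c)=z.$$
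As a function of $z$, the left side is a monotone contraction, and by (3) its fixed point is $h_c$. Hence $h_c\ge z$ by (2). Together with (3) and (4), this gives
$$V_p^{\mathrm{Max}}(x)\ge h_c\ge z\ge u_c\ge V_p^{\mathrm{Min}}(y).\qquad◀$$

## 4 Markov Decision Processes with ω-Regular Objectives

Theorem 5 uses a Min-graph, so it does not apply to trackers meant only for Max-MDPs. At a single rejecting node, however, chance can take over the role of Min.

**► Theorem 13.** *Let $L$ be nontrivial and prefix-independent. If a rejecting node of its reduced automaton has $m$ children, then every family correct for $L$ on Max-MDPs has at least $m$ states. If $L$ also has a deterministic co-Büchi automaton, the least number of states on Max-MDPs is exactly $N(L)$.*

**Proof.** Let $p$ be the node, and let $b,c,e$ range over its children. We may assume $m\ge2$.

The Markov chain $\mathcal C_c$ has one state for each $b$. From $b$ it emits $w(c,b)$ and moves to a uniformly random state. By Lemma 8(2), the accepting node $c$ decides every trace. So $\mathcal C_c$ has value 1.

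The Max-MDP $\mathcal M$ has states $(e,b)$. There Max picks $c\ne e$, emits $w(c,b)$, and moves to $(c,b')$ for a uniformly random $b'$. Almost surely there are infinitely many blocks of $m$ consecutive moves that all start in states with $b=e$. By (R1), the safe languages cannot decrease at all $m$ moves of a block. So some move in each block has $\mathrm{Safe}(c)\not\subseteq\mathrm{Safe}(e)$ and label $w(c,e)$. As in Lemma 10, it follows that $p$ decides the trace. So $\mathcal M$ has value 0.

Take a tracker with $|Q|<m$, and assume that its maps are contractions. Put $X_c=\frac1m\sum_bF_{w(c,b)}$. Let $g_e$ be the average over $b$ of the value vectors of $\mathcal M$ at $(e,b)$. By (1),
$$g_e=\frac1m\sum_b\max_{c\ne e}F_{w(c,b)}g_c\ \ge\ \max_{c\ne e}X_cg_c .$$
As in the proof of Lemma 11, the $m$ sets $\{q:(X_cg_c)(q)>g_c(q)\}$ are therefore disjoint. One of them is empty, so $X_cg_c\le g_c$ for some $c$.

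The average value vector of $\mathcal C_c$ is the fixed point of $X_c$. By (2), it is at most $g_c$. Hence
$$\min_{c,b}\mathrm{Val}(\mathcal C_c\otimes\mathcal T,(b,q_0))\le\max_{e,b}\mathrm{Val}(\mathcal M\otimes\mathcal T,((e,b),q_0)).$$
By Section 2.1, this holds for every tracker with fewer than $m$ states. For a correct family, the left side would tend to 1 and the right side to 0.

In the co-Büchi case, Lemma 4 gives a single rejecting root with $N(L)$ children. Theorem 5 gives the matching upper bound. ◀

For Büchi objectives the situation is different. For $n\ge1$, let $L_n\subseteq\{\mathtt a,\mathtt b\}^\omega$ consist of the words with infinitely many *short blocks*, that is, factors $\mathtt a\mathtt b^j\mathtt a$ with $j<n$. This language is prefix-independent and has a deterministic Büchi automaton.

**► Theorem 14.** *For every $n\ge1$, a choice-free family with two states is correct for $L_n$ on Max-MDPs. On games, the least number of states is $n+1$. Every nondeterministic parity automaton for $L_n$ has at least $n$ states.*

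**Proof.** The tracker has states *idle* and *armed*, and starts idle. On every step it moves to $\bot$ with probability $\varepsilon^{2n}$. Otherwise it behaves as follows.

- On $\mathtt a$, an armed tracker moves to $\top$ with probability $\varepsilon$. In all other cases the next state is armed.
- On $\mathtt b$, an armed tracker stays armed with probability $\varepsilon^2$. In all other cases the next state is idle.

The length of a block is thus recorded in the probability of still being armed.

Fix a Max-MDP and an initial state with value $v$. For the analysis, add to its states the number of $\mathtt b$'s since the last $\mathtt a$, capped at $n$ and initially $n$. This counter is a function of the history, so it changes no values. Call a state-action pair *short* if it completes a short block. The objective is now to use short pairs infinitely often.

*The limit is at least $v$.* Let Max ignore the tracker and follow an optimal positional strategy for this Büchi objective. With probability $v$, the resulting Markov chain enters a recurrent class containing a short pair. Short blocks then almost surely have positive limiting frequency.

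Fix such a trace and let $\tau=\lceil\varepsilon^{-2n+1/2}\rceil$. Its first $\tau$ letters contain $\Omega(\tau)$ short blocks. Disregarding moves to $\bot$, each of them leads to $\top$ with probability at least $\varepsilon^{2n-1}$, and different blocks use different coins. They all fail with probability at most $\exp(-\Omega(\varepsilon^{-1/2}))$. A move to $\bot$ within $\tau$ steps has probability at most $\tau\varepsilon^{2n}$. Both bounds tend to 0, and Fatou's lemma gives the claim.

*The limit is at most $v$.* Let $U$ be the set of states in end components that contain a short pair. Max wins almost surely from $U$, so every strategy reaches $U$ with probability at most $v$.

A short pair outside $U$ lies in no end component. In a finite MDP, the expected number of uses of such pairs is bounded by a constant $K$, independently of the strategy (see [7]). Thus acceptance at a short pair outside $U$ has probability at most $K\varepsilon$.

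To accept at the end of any other block, the tracker must stay armed during its first $n$ letters $\mathtt b$ and then win the final toss. Given the history at the opening $\mathtt a$, this has probability at most $\varepsilon^{2n+1}$, however Max reacts to the tracker. The expected number of steps before a sink is at most $\varepsilon^{-2n}$, so these blocks contribute at most $\varepsilon$ in total. The value is therefore at most $v+(K+1)\varepsilon$.

*Games.* Take a root with one child, both looping on both letters. Give this child the children $0,\dots,n$, with transitions $\delta(i,\mathtt b)=\min(i+1,n)$ and $\delta(n,\mathtt a)=0$. A word has a suffix that is safe on level 3 if and only if it has finitely many short blocks. So the automaton represents $L_n$. Level 3 is strongly connected, and its safe languages are distinct and omit $\mathtt{aa}$. The automaton is therefore reduced, and Theorem 5 gives $n+1$.

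*Automata.* Take an accepting run on $(\mathtt a\mathtt b^{n-1})^\omega$. If there are fewer than $n$ states, each factor $\mathtt b^{n-1}$ contains a cycle of the run. Repeat one such cycle in every factor. The set of recurring transitions is unchanged, so the automaton accepts a word without short blocks. ◀

## 5 Conclusion

On finite turn-based stochastic games, the deterministic automaton in the reduction of Hahn et al. can be replaced by a randomly updated leaf of a minimal layered automaton. For trackers that read only labels and whose state is visible, no further state can be saved. On Max-MDPs the same holds for prefix-independent co-Büchi objectives, while for some Büchi objectives powers of $\varepsilon$ save arbitrarily many states.

These results concern the number of states and do not bound learning time. In particular, episodes of the two-state tracker can have expected length $\varepsilon^{-2n}$. We leave open the exact number of states needed on Max-MDPs for general ω-regular objectives.

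## References

1. B. Abu Radi and O. Kupferman. Minimization and canonization of GFG transition-based automata. *Logical Methods in Computer Science*, 18(3), 2022.
2. R. Berthon, J.-P. Katoen, and Z. Zhou. A direct reduction from stochastic parity games to simple stochastic games. arXiv:2506.06223, 2025.
3. A. K. Bozkurt, Y. Wang, M. M. Zavlanos, and M. Pajic. Learning optimal strategies for temporal tasks in stochastic games. arXiv:2102.04307, 2021.
4. A. Casares, T. Colcombet, N. Fijalkow, and K. Lehtinen. From Muller to parity and Rabin automata: Optimal transformations preserving (history) determinism. *TheoretiCS*, 3, 2024.
5. A. Casares, C. Löding, and I. Walukiewicz. Layered automata: A canonical model for automata over infinite words. arXiv:2601.15940, 2026.
6. K. Chatterjee, M. Jurdziński, and T. A. Henzinger. Quantitative stochastic parity games. In *SODA*, pages 121–130, 2004.
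7. L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1998.
8. S. Dziembowski, M. Jurdziński, and I. Walukiewicz. How much memory is needed to win infinite games? In *LICS*, 1997.
9. E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Omega-regular objectives in model-free reinforcement learning. In *TACAS*, pages 395–412, 2019.
10. E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Good-for-MDPs automata for probabilistic analysis and reinforcement learning. In *TACAS*, pages 306–323, 2020.
11. E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Model-free reinforcement learning for stochastic parity games. In *CONCUR*, pages 21:1–21:16, 2020.
12. E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. An impossibility result in automata-theoretic reinforcement learning. In *ATVA*, 2022.
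13. T. A. Henzinger, A. Prakash, and K. S. Thejaswini. Resolving nondeterminism with randomness. arXiv:2502.12872, 2025.
14. F. Horn. Random fruits on the Zielonka tree. In *STACS*, 2009.
15. D. Kuperberg and M. Skrzypczak. On determinisation of good-for-games automata. In *ICALP*, 2015.
16. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science*, 200:135–183, 1998.
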